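# On the Number of Random Sets for Which Earth Mover's Distance Stays Definite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels built from the earth mover's distance (EMD) are generally indefinite, yet their kernel matrices on high-dimensional data are often positive definite. We ask how many sets can be sampled before this stops, and we answer exactly for sets of uniformly random unit vectors in dimension $d\to\infty$. For sets of $k$ points there is a sharp transition at $\gamma^*d$ sets, where $\gamma^*$ is explicit and of order $k\log k$. The ground distance and the form of the kernel enter through a single number, which the radial basis function and the Tanimoto transformation both increase. For sets of different sizes, earth mover's intersection still tolerates order $d$ sets, whereas EMD with Rubner's scaling fails at order $\sqrt d$. We find the constant in both cases.

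## I. Introduction

The subject of this paper is the sample size at which the earth mover's distance (EMD) reveals its indefiniteness. EMD compares two sets by the cost of the cheapest matching between them, and Rubner et al. [2] made it a standard tool in computer vision. Naor and Schechtman [3] showed that it is far from conditionally negative definite (CND) on the plane. Vert [4] showed that the related optimal assignment kernel need not be positive definite (PD).

Experience with data has been more favorable. Zhang et al. [5] encountered only PD matrices with a radial basis function (RBF) of EMD. Togninalli et al. [6] observed CND matrices for graph features and suggested high dimension as a cause. Gardner et al. [1] introduced earth mover's intersection (EMI) and studied its Tanimoto transformation, whose complement is the earth mover's Jaccard distance (EMJD). They made three finer observations:

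1. On sets of unit vectors, the RBF matrix was PD although the EMI matrix was not.
2. On hand posture data, the RBF of EMJD was PD more often than that of the untransformed distance.
3. On sets of different sizes, Rubner's scaling depended on indefinite kernel techniques far more than their kernels did.

Feragen and Hauberg [7] asked more broadly for the probability that a geodesic exponential kernel matrix is PD. We know of no threshold result for EMD.

The closest mathematical work concerns matrices whose entries depend on one inner product. El Karoui [8] showed that for smooth kernels they are asymptotically linear. Cheng and Singer [9] found the limiting spectrum when a nonlinearity survives at scale $d^{-1/2}$. Fan and Montanari [10] found the norm for odd or polynomial nonlinearities, and Kogan et al. [11] treated polynomial sample sizes. These results do not cover EMD, which is a nonsmooth function of a whole array of inner products. Moreover, definiteness depends on the smallest eigenvalue, which neither the limiting spectrum nor the norm determines.

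We borrow several ideas. For sets of one size, our equation for the limiting spectrum has the form found in [9]. Treating a nonlinear column as a concentrated vector follows Louart et al. [12], and our formula for the spectral edge is in the spirit of Lehner's [13].

### A. Our Contributions

- In Section III, we find the limit of the smallest eigenvalue for a general class of EMD kernels, and with it the exact sample size at which definiteness is lost.
- In Section IV, we obtain a one-variable formula for sets of equal size. It gives the orderings in observations 1 and 2.
- In Section V, we prove a separation of $d$ against $\sqrt d$ that corresponds to observation 3.

The model and the quoted tools come first. Three supporting proofs are placed in the appendices.

## II. Preliminaries

### A. Random Sets

Fix a finite set $\mathcal K\ne\{1\}$ of positive integers and proportions $\pi_k>0$, $k\in\mathcal K$, that sum to 1. A *random set of size $k$* consists of $k$ independent uniform points on the unit sphere of $\mathbb R^d$. We store it as the rows of a $k\times d$ matrix. A *sample* consists of independent random sets $A_1,\dots,A_N$ of prescribed sizes $k_a\in\mathcal K$, where the fraction of size $k$ tends to $\pi_k$.

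Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to 1. Constants $C,c>0$ do not depend on $d$. As in [1], a PD matrix may be singular, while a strictly PD matrix may not. We write $k\wedge l=\min\{k,l\}$.

### B. EMD Kernels

The ground distance is $\delta(\langle x,y\rangle)\ge0$. We assume that $\delta(1)=0$, that $\delta$ is $C^1$ near 0, that $\delta_0:=\delta(0)>0$, and that $\delta'(0)<0$. Every positive power of the Euclidean distance qualifies. For sets of sizes $k$ and $l$, $\mathit{EMD}(A,A')$ is the least total cost of a matching with $k\wedge l$ pairs.

**Definition 1.** An *EMD kernel* has the form $K(A,A')=f_{kl}(\mathit{EMD}(A,A'))$, where $f_{kl}=f_{lk}$ is $C^1$ near $(k\wedge l)\delta_0$. We put

$$M_{kl}=f_{kl}((k\wedge l)\delta_0),\qquad g_{kl}=f'_{kl}((k\wedge l)\delta_0)\,\delta'(0),\qquad c_k=f_{kk}(0)-M_{kk},$$

and require $g_{kl}>0$ and $c_k>0$. The kernel is *regular* if $M$ is strictly PD, or if there is only one size and $M\ge0$.

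**Definition 2.** Let $G=[K(A_a,A_b)]$. The kernel has *capacity* $N^*(d)$ if w.h.p. $G$ is strictly PD when $N/N^*\to t\in(0,1)$, and w.h.p. $G$ has a negative eigenvalue when $N/N^*\to t\in(1,\infty)$.

### C. Gaussian Assignment

For a $k\times l$ matrix $\Gamma$, let $Z_{kl}(\Gamma)$ be the largest sum of entries along a matching with $k\wedge l$ pairs. When the argument is omitted, $\Gamma$ has independent standard normal entries. Each pair is matched with the same probability, so integration by parts gives

$$\mathbb E[Z_{kl}\Gamma_{ij}]=\mathbb E\,\partial_{ij}Z_{kl}=\frac{k\wedge l}{kl}.\tag{1}$$

Define the symmetric matrices

$$\beta_{kl}=g_{kl}\frac{k\wedge l}{\sqrt{kl}},\qquad v_{kl}=g_{kl}^2\operatorname{Var}Z_{kl}-\beta_{kl}^2.$$

By (1), $v_{kl}$ is the variance of $g_{kl}Z_{kl}$ after its linear part is removed. It is positive unless $k=l=1$.

### D. Concentration

We use two standard results.

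**Proposition 1 ([15]).** If $\varphi$ is a 1-Lipschitz function of a random set, in the Frobenius norm, then $\Pr(|\varphi-\mathbb E\varphi|>t)\le2e^{-cdt^2}$.

Call a random vector *concentrated* if it has mean zero and is a $C$-Lipschitz function of one random set. Such a vector $y$ has bounded norm, and $\sqrt d\,y$ is subgaussian with bounded constant.

**Proposition 2 ([16, Theorem 5.39 and Remark 5.40]).** Let the $m$ columns of $U$ be independent copies of a concentrated vector in $\mathbb R^n$ with covariance $\Sigma$. With probability at least $1-2e^{-t}$,

$$\|UU^\top-m\Sigma\|\le C\frac{\sqrt{m(n+t)}+n+t}{d},\qquad\text{and hence}\qquad\|U\|^2\le C\frac{m+n+t}{d}.$$

## III. The Capacity of an EMD Kernel

For $w\in(0,\infty)^{\mathcal K}$, write $W=\operatorname{diag}(w)$. Let $\mathcal D$ be the set of $w$ for which $W^{-1}+\beta$ is strictly PD. On $\mathcal D$, define

$$P(w)=(W^{-1}+\beta)^{-1},\qquad \sigma_k(w)=(vw)_k+(\beta P(w)\beta)_{kk},\qquad \zeta_k(w)=c_k-\sigma_k(w)-\frac{\gamma\pi_k}{w_k}.$$

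**Theorem 1.** *Let $K$ be a regular EMD kernel and let $N/d\to\gamma\in(0,\infty)$. Then, in probability,*

$$\lambda_{\min}(G)\to\lambda_*(\gamma):=\sup_{w\in\mathcal D}\min_k\zeta_k(w).$$

*The kernel has capacity $\gamma^*d$, where*

$$\gamma^*=\sup_{w\in\mathcal D}\min_k\frac{w_k(c_k-\sigma_k(w))}{\pi_k}\in(0,\infty).\tag{2}$$

*If $\gamma>\gamma^*$, then w.h.p. at least $cN$ eigenvalues of $G$ are negative.*

We first center the matrix, then find its limiting spectrum, and then exclude eigenvalues below that spectrum. Regularity is used only at the end.

### A. Centering

W.h.p. all inner products between distinct sample points are at most $d^{-1/4}$ in absolute value. For the off-diagonal entries, we may therefore alter $\delta$ and $f_{kl}$ away from $0$ and $(k\wedge l)\delta_0$ so that they have bounded continuous derivatives. Then

$$G_{ab}=M_{kl}+d^{-1/2}F_{kl}(\sqrt d\,A_aA_b^\top),\qquad a\ne b,\quad k=k_a,\quad l=k_b.$$

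Here $F_{kl}$ depends on $d$, vanishes at 0, is $C$-Lipschitz, and converges pointwise to $g_{kl}Z_{kl}$.

For $A$ of size $k$ and a random set $B$ of size $l$, let $\mu_l(A)=\mathbb E_BF_{kl}(\sqrt d\,AB^\top)$ and $\bar\mu_{kl}=\mathbb E\mu_l(A)$. Since $d\,\mathbb E\|(A-A')B^\top\|_F^2=l\|A-A'\|_F^2$, the function $\mu_l$ is bounded and $C$-Lipschitz. Its variance is thus $O(1/d)$. Put

$$h(A,B)=d^{-1/2}\left[F_{kl}(\sqrt d\,AB^\top)-\mu_l(A)-\mu_k(B)+\bar\mu_{kl}\right].$$

Let $Y$ have off-diagonal entries $h(A_a,A_b)$ and diagonal entries $c_{k_a}$. W.h.p., in operator norm,

$$G=Y+T_0+T_1+T_1^\top+O(d^{-1/2}),\tag{3}$$

where

$$(T_0)_{ab}=M_{k_ak_b}+d^{-1/2}\bar\mu_{k_ak_b},\qquad (T_1)_{ab}=d^{-1/2}\left(\mu_{k_b}(A_a)-\bar\mu_{k_ak_b}\right).$$

Let $\mathcal U$ be the span of the indicator vectors of the size classes. Both $T_0$ and $T_1$ vanish on $\mathcal U^\perp$. Also $\mathbb E\|T_1\|_F^2=O(N^2/d^2)$ and $\bar\mu_{kl}\to g_{kl}\mathbb EZ_{kl}$.

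We next separate the linear part of $Y$. Let $\bar x(A)$ be $k^{-1/2}$ times the sum of the points of $A$, and let $x(A)=\mathbf e_k\otimes\bar x(A)\in\mathbb R^{\mathcal K}\otimes\mathbb R^d$. Matrices indexed by $\mathcal K$ act on the first factor, and $E_l=\mathbf e_l\mathbf e_l^\top$. Let $X$ have rows $x(A_a)$. For a fresh random set $B$ of size $l$, put

$$h(B)=(h(A_a,B))_a,\qquad r(B)=h(B)-X\beta x(B),\qquad y(B)=(r(B),x(B)).$$

Let $\mathbf A$ be the matrix of all sample points. Proposition 2 gives $\|X\|\le\|\mathbf A\|\le C$ w.h.p. Given such a sample, $h(B)$ and $y(B)$ are concentrated, because

$$\|h(B)-h(B')\|\le C\left(\|\mathbf A\|+\sqrt{N/d}\right)\|B-B'\|_F.$$

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *Let $V_l=\operatorname{diag}(v_{k_al})_a$. W.h.p., in operator norm,*

$$d\,\mathbb E_B\,y(B)y(B)^\top=\begin{bmatrix}V_l&0\\0&E_l\end{bmatrix}+o(1).$$

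This estimate and the bound on $\|\mathbf A\|$ pass to every subsample.

**Lemma 2.** *Let $U$ be as in Proposition 2, with $n\le Cd$ and $m/d\to\varepsilon\in(0,\gamma]$. Let $Q$ be a deterministic matrix with $\|Q\|\le C$, and let $L$ be a deterministic subspace of dimension $o(d)$. The following hold with constants independent of $\varepsilon$.*

*(a) A column $y$ satisfies $|y^\top Qy-\operatorname{tr}Q\Sigma|\le d^{-1/4}$, except with probability $Ce^{-c\sqrt d}$.*

*(b) W.h.p., $\|U^\top QU-(\operatorname{tr}Q\Sigma)I\|\le C\sqrt\varepsilon$.*

*(c) W.h.p., $\langle U^\top\xi,U^\top\xi'\rangle=m\,\xi^\top\Sigma\xi'+o(1)$ uniformly over unit vectors $\xi,\xi'\in L$.*

*(d) W.h.p., the off-diagonal part of a given $m\times m$ principal submatrix of $Y$ has norm at most $C\sqrt\varepsilon$. In particular, $\|Y\|\le C$.*

### B. The Limiting Spectrum

For $\operatorname{Im}z>0$, let $Q=(Y-z)^{-1}$ and $w^d_k(z)=d^{-1}\sum_{k_a=k}Q_{aa}$. Let $P^d_{kl}(z)$ be $d^{-1}$ times the trace of block $(k,l)$ of $X^\top QX$.

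The $w_k^d$ are Stieltjes transforms of positive measures whose sum is $\nu^d$, the eigenvalue counting measure of $Y$ divided by $d$. Likewise, $P^d$ is the transform of a PD matrix-valued measure whose trace is at most $C\nu^d$.

**Lemma 3.** *These measures converge weakly, in probability, to deterministic limits that depend continuously on the numbers $\gamma\pi_k$. The support of $\nu=\lim\nu^d$ has minimum $\lambda_*(\gamma)$. For $\lambda<\lambda_*(\gamma)$, the limiting transforms satisfy*

$$w(\lambda)\in\mathcal D,\qquad P(\lambda)=P(w(\lambda)),\qquad\zeta(w(\lambda))=\lambda\mathbf 1,\tag{4}$$

*and the Jacobian $D\zeta(w(\lambda))$ is invertible.*

*Proof.* Remove a set $A_a$ of size $k$, and let primes refer to the remaining sample. With $h=r+X'\beta x(A_a)$ the removed column, Schur's formulas give

$$Q_{aa}^{-1}=c_k-z-h^\top Q'h,\qquad (QX)_a=Q_{aa}\left(x(A_a)^\top-h^\top Q'X'\right).$$

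Pair block $l$ of the second identity with $\bar x(A_a)$. Lemmas 1 and 2(a) evaluate all the resulting quadratic forms, simultaneously in $a$. In their values we may replace $Q'$ by $Q$, since after padding with zeros the two differ by a rank-one matrix of norm at most $2/\operatorname{Im}z$. Summing over $a$ shows that $(w^d,P^d)$ satisfies, up to $o(1)$,

$$w_k\left(c_k-z-(vw)_k-(\beta P\beta)_{kk}\right)=\gamma\pi_k,\qquad P=W(I-\beta P).\tag{5}$$

W.h.p. the measures have bounded mass and support, so subsequential limits exist and satisfy (5). For large $|z|$, the contraction principle shows that (5) has a unique small solution, continuous in the $\gamma\pi_k$. This proves the first assertion.

Let $\lambda_1=\min\operatorname{supp}\nu$. For $\lambda<\lambda_1$, the vectors $w(\lambda)$ and $w'(\lambda)$ are positive and $P(\lambda)$ is PD. Thus (5) gives (4), and so $\lambda_1\le\lambda_*(\gamma)$.

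The function $\zeta_k$ is nonincreasing in $w_l$ for $l\ne k$. Hence $D\zeta$ is invertible whenever $D\zeta\,\theta>0$ for some $\theta\ge0$, since then $D\zeta\operatorname{diag}(\theta)$ is strictly diagonally dominant. Differentiating (4) supplies $\theta=w'(\lambda)$.

It remains to exclude a point $\bar w\in\mathcal D$ with $\min_k\zeta_k(\bar w)>\lambda_1$. For such a point, $w(\lambda)<\bar w$ for all $\lambda<\lambda_1$. Indeed, this holds near $-\infty$, and a first contact in coordinate $k$ would give $\lambda=\zeta_k(w(\lambda))\ge\zeta_k(\bar w)$.

Hence $w(\lambda)$ increases to some $w^0\le\bar w$ as $\lambda\uparrow\lambda_1$. We have $w^0\in\mathcal D$ and $\zeta(w^0)=\lambda_1\mathbf 1$. Each $\zeta_k$ is concave in the variables $1/w_l$, because matrix inversion is convex. Therefore

$$0<\zeta(\bar w)-\zeta(w^0)\le D\zeta(w^0)\theta,\qquad\theta_l=(w_l^0)^2\left(1/w^0_l-1/\bar w_l\right)\ge0,$$

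and $D\zeta(w^0)$ is invertible. By the inverse function theorem, $w(z)$ extends analytically across $\lambda_1$, with real values on the real axis. Stieltjes inversion then shows that $\nu$ vanishes near $\lambda_1$, a contradiction. ∎

### C. The Smallest Eigenvalue

A single eigenvalue below the limiting spectrum could destroy definiteness. To rule this out, we compute the mass that its eigenvector would place on each small block of the sample. These masses turn out to be consistent only if $D\zeta$ is singular.

**Lemma 4.** *In probability, $\lambda_{\min}(Y)\to\lambda_*(\gamma)$.*

*Proof.* Lemma 3 gives the upper bound. Suppose the lower bound fails. By compactness, there is a deterministic $\lambda_0<\lambda_*(\gamma)$ such that, for every integer $J$, the probability of $|\lambda_{\min}(Y)-\lambda_0|<1/J$ does not tend to 0. We work on this event. The symbol $o_J$ denotes an error whose norm is w.h.p. bounded by a number that tends to 0 as $J\to\infty$.

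Put $w=w(\lambda_0)$, $P=P(w)$ and $\kappa_l=\gamma\pi_l/w_l$. Let $u$ be a unit eigenvector for $\lambda_{\min}(Y)$. Define

$$\omega_k=\sum_{k_a=k}u_a^2,\qquad\xi=X^\top u,\qquad S_{kl}=\langle\xi_k,\xi_l\rangle,$$

where $\xi_k\in\mathbb R^d$ is block $k$ of $\xi$.

Split each size class into $J$ nearly equal blocks. Consider one block of sets of size $l$. It has $(\varepsilon_l+o(1))d$ members, where $\varepsilon_l=\gamma\pi_l/J$. Listing it last, write

$$Y=\begin{bmatrix}Y'&H\\H^\top&Y''\end{bmatrix},\qquad X=\begin{bmatrix}X'\\X''\end{bmatrix},\qquad u=\begin{bmatrix}u'\\u''\end{bmatrix},\qquad H=R+X'\beta X''^\top.$$

Given the sets outside the block, the matrix $U$ formed by stacking $R$ on $X''^\top$ has independent concentrated columns. Their covariance is given by Lemma 1.

Fix $\tau\in(\lambda_0,\lambda_*(\gamma))$. Let $L$ be spanned by the eigenvectors of $Y'$ with eigenvalue below $\tau$. By interlacing and Lemma 3, $\dim L=o(d)$. Let $Q$ equal $(Y'-\lambda_0)^{-1}$ on $L^\perp$ and 0 on $L$.

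Lemma 3 also applies to $Y'$, whose limiting measures live on $[\lambda_*(\gamma),C]$. By its continuity assertion, the normalized traces formed from $Q$ equal $w+o_J$ and $P+o_J$. For any fixed $\mathcal K\times\mathcal K$ matrix $\Lambda$, Lemma 2(b) and (d) now give

$$\begin{aligned}H^\top QH&=\sigma_l(w)I+o_J,& Y''&=c_lI+o_J,\\ X''\Lambda X'^\top QH&=(\Lambda P\beta)_{ll}I+o_J,& X''\Lambda X''^\top&=\Lambda_{ll}I+o_J.\end{aligned}\tag{6}$$

Let $u_L$ be the projection of $u'$ on $L$, and let $\xi_L=X'^\top u_L$. Project the first row of the eigenvalue equation on $L^\perp$ and substitute it in the second. Since $c_l-\lambda_0-\sigma_l(w)=\kappa_l$, we obtain

$$u'=u_L-(Q+o_J)Hu'',\qquad H^\top u_L=-(\kappa_l+o_J)u''.\tag{7}$$

Now $H^\top u_L=U^\top(u_L,\beta\xi_L)$ and $X''\Lambda\xi_L=U^\top(0,\Lambda\xi_L)$. Both arguments lie in a subspace of dimension $o(d)$ determined by the sets outside the block, so Lemma 2(c) applies. It shows first that both images have norm $O(J^{-1/2})$. By (7), $\|u''\|=O(J^{-1/2})$, and hence $u_L$ (padded with zeros) and $\xi_L$ are within $o_J$ of $u$ and $\xi$. Lemma 2(c) and (7) then yield

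$$\|u''\|^2=\frac{\varepsilon_l}{\kappa_l^2}\left[(v\omega)_l+(\beta S\beta)_{ll}+o_J\right],\qquad\langle u'',X''\Lambda\xi_L\rangle=-\frac{\varepsilon_l}{\kappa_l}\left[(\Lambda S\beta)_{ll}+o_J\right].\tag{8}$$

Summing the first identity over the $J$ blocks of class $l$ gives

$$\frac{\gamma\pi_l}{w_l^2}\,\omega_l=(v\omega)_l+(\beta S\beta)_{ll}+o_J.\tag{9}$$

To find $S$, insert (7) in $\xi=X'^\top u'+X''^\top u''$ and use (6):

$$X''\Lambda\xi=X''\Lambda\xi_L+\left[(\Lambda-\Lambda P\beta)_{ll}+o_J\right]u''.$$

Pair this with $u''$ and sum over all blocks. The left sides add up to $\langle\xi,\Lambda\xi\rangle=\operatorname{tr}\Lambda S$. With $\Omega=\operatorname{diag}(\omega)$, (8) gives

$$\operatorname{tr}\Lambda S=-\operatorname{tr}(\Lambda S\beta W)+\operatorname{tr}(\Lambda(I-P\beta)\Omega)+o_J.$$

Let $\Lambda$ run over a basis. Since $I+\beta W=P^{-1}W$ and $I-P\beta=PW^{-1}$, we find

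$$S=PW^{-1}\Omega W^{-1}P+o_J.$$

The main term is the derivative of $P(w)$ in the direction $\omega$. Thus (9) says that $D\zeta(w)\,\omega=o_J$. But $\sum_k\omega_k=1$, and $D\zeta(w)$ is an invertible matrix independent of $J$. For large $J$ this is a contradiction. ∎

*Proof of Theorem 1.* By regularity, the least eigenvalue $t_d$ of $T_0$ on $\mathcal U$ tends to infinity. When there is one size and $M=0$, this follows from $\mathbb EZ_{kk}>0$. If a unit vector $u$ has a projection of length $s$ on $\mathcal U$, then (3) gives

$$u^\top Gu\ge\lambda_{\min}(Y)+t_ds^2-2\|T_1\|s-o(1)\ge\lambda_{\min}(Y)-\|T_1\|^2/t_d-o(1).$$

Here $\|T_1\|$ is bounded in probability. Conversely, the quadratic forms of $G$ and $Y$ agree up to $o(1)$ on $\mathcal U^\perp$, which has bounded codimension. By Lemma 3, a positive fraction of the eigenvalues of $G$ therefore lie below any fixed number exceeding $\lambda_*(\gamma)$. With Lemma 4, this proves the limit.

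It remains to find the sign of $\lambda_*(\gamma)$. Small $w$ show that $\gamma^*>0$, and $v_{kk}>0$ for $k\ge2$ shows that $\gamma^*<\infty$. By definition, $\lambda_*(\gamma)>0$ exactly when $\gamma<\gamma^*$. Finally, $\zeta_k\le c_k-v_{kl}w_l$ for all $l$, so near-maximizers in the definition of $\lambda_*$ are bounded. It follows that $\lambda_*$ is strictly decreasing in $\gamma$, and hence negative for $\gamma>\gamma^*$. ∎

## IV. Sets of Equal Size

Let every set have $k\ge2$ points and total mass 1, so that the kernel has the form $K=f(\mathit{EMD}/k)$. Put

$$\rho=\frac{f(0)-f(\delta_0)}{f'(\delta_0)\,\delta'(0)},\qquad v_k=\operatorname{Var}Z_{kk}-1.\tag{10}$$

**Theorem 2.** *If $f(\delta_0)\ge0$, then $K$ has capacity $\gamma^*d$, where*

$$\gamma^*=\max_{w>0}\left[k\rho\,w-v_kw^2-\frac{w^2}{1+w}\right].\tag{11}$$

*This number is strictly increasing in $\rho$. For $\rho\ge1$,*

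$$0\le\gamma^*-\frac{(k\rho-1)^2}{4v_k}\le1,$$

*and $\gamma^*$ lies between two absolute constant multiples of $\rho^2k\log k$.*

*Proof.* Divide $K$ by $g_{kk}=f'(\delta_0)\delta'(0)/k$. Then $c_k=k\rho$, $\beta=1$ and $v=v_k$, so (2) becomes (11). The maximum is attained at a positive $w$, which gives strict monotonicity. The bracket equals $(k\rho-1)w-v_kw^2+w/(1+w)$, which gives the two bounds. The last claim follows from Proposition 3. ∎

**Proposition 3.** *There are absolute constants such that $ck/\log k\le v_k\le Ck/\log k$ for all $k\ge2$.*

Mordant and Segers [14] studied this variance and left its order open. A short proof from standard Gaussian tools is in Appendix C.

We now evaluate $\rho$ for the kernels of [1], with the sink at the origin. Write $s=\mathit{EMD}/k$. The Tanimoto transformation is $\mathrm T[K](A,A')=K(A,A')/(K(A,A)+K(A',A')-K(A,A'))$, and $\mathrm T^{(n)}$ is its $n$-th iterate. Then

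$$\mathit{EMI}=2-s,\qquad\mathrm T^{(n)}[\mathit{EMI}]=\frac{2-s}{2+(2^n-1)s},\qquad\mathit{EMJD}=\frac{2s}{2+s}.$$

In [1] and [5], the RBF parameter is the reciprocal of the average distance. We use the limit of that choice. Substitution in (10) gives Table I.

**Table I.** Values of $\rho$.

| Kernel | Euclidean ground distance | Squared Euclidean |
|---|---|---|
| EMI | $2$ | $1$ |
| RBF of EMD | $2(e-1)$ | $e-1$ |
| RBF of EMJD | $(2+\sqrt2)(e-1)$ | $2(e-1)$ |
| $\mathrm T^{(n)}[\mathit{EMI}]$ | $2+\sqrt2\,(2^n-1)$ | $2^n$ |

The first row also gives the threshold for EMD to be CND. Below it, $2-s$ is PD. Above it, there are too many negative eigenvalues for one linear constraint to remove.

In each column, the first three rows increase strictly. Hence there is a range of sample sizes in which EMI is indefinite and the RBF of EMD is PD. There is a further range in which only the RBF of EMJD, among the three, is PD. For large $n$, each additional nesting multiplies the capacity by about four.

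For example, $Z_{22}$ is the maximum of two independent normal variables of variance 2, so $v_2=1-2/\pi$. For two-point sets and the squared Euclidean distance, the first three capacities are about $1.29d$, $4.86d$ and $24.6d$.

## V. Sets of Different Sizes

Suppose there are at least two sizes. Rubner's scaling divides EMD by $k\wedge l$. The alternative of [1], [17] charges a rate $\alpha$ for each unmatched point:

$$\widehat{\mathit{EMD}}=\mathit{EMD}+\alpha|k-l|,\qquad\mathit{EMI}=2\alpha(k\wedge l)-\mathit{EMD},\qquad\mathit{EMJD}=1-\mathrm T[\mathit{EMI}].$$

Put $\bar Z_{kl}=\mathbb EZ_{kl}/(k\wedge l)$ and

$$\vartheta=\max\Big\{-y^\top\bar Zy\ :\ \sum_ky_k=0,\ \sum_ky_k^2/\pi_k=1\Big\}.$$

**Theorem 3.** *(a) If $\alpha>\delta_0/2$, then EMI, $\mathrm T[\mathit{EMI}]$, and the RBFs of $\widehat{\mathit{EMD}}$ and EMJD with any fixed parameter $u>0$ each have capacity $\gamma^*d$, with $\gamma^*$ given by (2).*

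*(b) We have $\vartheta>0$. Every EMD kernel of the form $f(\mathit{EMD}/(k\wedge l))$ with $f(\delta_0)>0$ has capacity $(\rho/\vartheta)\sqrt d$, with $\rho$ as in (10).*

*Proof.* (a) Clearly $g_{kl},c_k>0$, so we need only check regularity. For EMI, $M=(2\alpha-\delta_0)[k\wedge l]$ is strictly PD.

For $\mathrm T[\mathit{EMI}]$, this matrix is divided entrywise by $2\alpha(k+l)-M_{kl}$. The divisor is positive and CND, so its entrywise reciprocal is PD with positive diagonal. By Schur's product theorem, the quotient is strictly PD. The exponential series then handles the RBF of EMJD.

For the RBF of $\widehat{\mathit{EMD}}$, the matrix has entries $e^{-u\delta_0(k+l)/2}e^{-u(\alpha-\delta_0/2)|k-l|}$. This is a rescaled Laplace kernel, which is strictly PD.

(b) Let $k<l$. Adding columns strictly increases the expected optimum, so $\bar Z_{kl}>\bar Z_{kk}$. Restricting an optimal $l\times l$ matching to its first $k$ rows shows that $\bar Z_{kl}\ge\bar Z_{ll}$. Taking $y$ proportional to $\mathbf e_k-\mathbf e_l$ gives $\vartheta>0$.

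Let $N/\sqrt d\to\eta\in(0,\infty)$ and put $g=f'(\delta_0)\delta'(0)$. In (3), we now have $\|T_1\|\to0$ in probability. The sample can be extended to one of size $\varepsilon d$ for any $\varepsilon>0$, so Lemma 2(d) gives $Y=g\rho I+o(1)$.

In the basis of normalized class indicators, $T_0$ is a sum of two matrices. The first has rank one, eigenvalue $Nf(\delta_0)\to\infty$, and an eigenvector tending to $(\sqrt{\pi_k})_k$. The second tends to $\eta g[\sqrt{\pi_k\pi_l}\,\bar Z_{kl}]$. The least eigenvalue of the sum thus tends to the minimum of the second form over unit vectors orthogonal to $(\sqrt{\pi_k})_k$, which is $-\eta g\vartheta$. Hence $\lambda_{\min}(G)\to g(\rho-\eta\vartheta)$ in probability. ∎

The mechanism in (b) is that a small set can choose its partners among the points of a large one. After Rubner's scaling, sets of unequal size are therefore closer on average than sets of equal size. The charge for unmatched points outweighs this bias.

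## VI. Conclusion

We determined how many random high-dimensional sets an EMD kernel can accept before it becomes indefinite. For $k$-point sets, the number is of order $\rho^2dk\log k$, with the exact constant given by (11). Beyond that point, $-\lambda_*(\gamma)$ is the limiting diagonal shift needed to restore definiteness.

All three observations from [1] have counterparts in this model, but the agreement is qualitative. Our points are isotropic and equally weighted, and the set sizes stay fixed as $d$ grows. We ran no experiments and do not claim that the constants predict behavior on image descriptors. Anisotropic data, unequal weights, and sizes that grow with $d$ remain open.

## Appendix A: Covariance of a Column

*Proof of Lemma 1.* We have $d\,\mathbb E\,x(B)x(B)^\top=E_l$ exactly. It therefore suffices to show

$$d\,\mathbb E_B\,hh^\top=V_l+X\beta E_l\beta X^\top+o(1),\qquad d\,\mathbb E_B\,hx^\top=X\beta E_l+o(1).\tag{12}$$

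*Smoothness.* Let $A,A'$ have sizes $k,k'$, and write the Gram matrix of their $p=k+k'$ points as

$$\Theta=I+\begin{bmatrix}s&t\\t^\top&s'\end{bmatrix}.$$

The inner products of these points with one point of $B$, multiplied by $\sqrt d$, have density

$$C_{d,p}(\det\Theta)^{-1/2}\left(1-y^\top\Theta^{-1}y/d\right)_+^{(d-p-2)/2}.$$

For $\Theta$ near $I$ and large $d$, this density and its $\Theta$-derivatives up to order three are bounded by $Ce^{-c|y|^2}$. They converge locally uniformly to those of the $N(0,\Theta)$ density. Consequently

$$\Psi_d(\Theta)=\operatorname{Cov}_B\left(F_{kl}(\sqrt d\,AB^\top),F_{k'l}(\sqrt d\,A'B^\top)\right)$$

has uniformly bounded derivatives up to order three near $I$. At $I$, they converge to the derivatives of the Gaussian analog $\Psi$, in which $gZ$ replaces $F$. Also, $\Psi_d$ is bounded over all $A,A'$.

The function $\Psi$ vanishes when $t=0$. By Gaussian integration by parts and (1), $\partial\Psi/\partial t_{ij}=\beta_{kl}\beta_{k'l}/\sqrt{kk'}$ at $I$. Its linear term is therefore $x(A)^\top\beta E_l\beta x(A')$.

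*Off-diagonal entries.* Let $\Pi$ center a function of $(A,A')$ in each variable. The definition of $h$ gives $d\,\mathbb E_Bh(A,B)h(A',B)=\Pi\Psi_d$.

Expand $\Psi_d-x(A)^\top\beta E_l\beta x(A')$ to second order at $I$ and apply $\Pi$. Terms that depend on only one set disappear. Terms linear in $t$ have coefficients $o(1)$, so they contribute a matrix of norm $o(1)\|\mathbf A\|^2$. Call the rest $q(A,A')$. Every entry of $\Theta-I$ has $L^j$ norm $O(d^{-1/2})$ for fixed $j$, so $\|q\|_{L^4}=O(1/d)$.

We claim that the integral operator with kernel $q$ has norm $o(1/d)$. Note that a kernel $\langle\phi(A),\phi'(A')\rangle$ has operator norm at most $\|\mathbb E\phi\phi^\top\|^{1/2}\|\mathbb E\phi'\phi'^\top\|^{1/2}$. Let $a_i$ denote the points of $A$. There are four kinds of terms.

1. Products of an entry of $s$ and an entry of $s'$ have norm $O(1/d)$ and coefficient $o(1)$.
2. Products of an entry of $s$ or $s'$ and an entry of $t$ have norm $O(d^{-3/2})$. Indeed, $\mathbb E\,s_{ii'}^2\langle a_j,\xi\rangle^2=O(d^{-2})$ for unit $\xi$.
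3. Centered products of two entries of $t$ have norm $O(d^{-2})$. Here $\phi$ is the centered tensor $a_i\otimes a_{i'}$, and $\operatorname{Var}(a_i^\top\Lambda a_{i'})\le2\|\Lambda\|_F^2/d^2$.
4. The remainder, which is $O(\|\Theta-I\|^3)$ before centering, has Hilbert–Schmidt norm $O(d^{-3/2})$.

This proves the claim. Let $\Delta$ have off-diagonal entries $q(A_a,A_b)$ and zero diagonal. In $\mathbb E\operatorname{tr}\Delta^4$, a term with four distinct indices is the trace of a product of four such operators. Bounding two in operator norm and two in Hilbert–Schmidt norm gives $o(d^{-4})$. The other $O(N^3)$ terms are $O(d^{-4})$ by Hölder's inequality. Hence $\mathbb E\operatorname{tr}\Delta^4\to0$.

*Diagonal entries.* W.h.p., $A_aA_a^\top\to I$ uniformly in $a$. The density formula and $\operatorname{Var}\mu_k(B)=O(1/d)$ give $d\,\mathbb E_Bh(A_a,B)^2=v_{k_al}+\beta_{k_al}^2+o(1)$ uniformly. This proves the first part of (12).

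*Cross terms.* The function $\mu_k(B)$ is even in $B$, so it is uncorrelated with $\bar x(B)$. By orthogonal invariance, $d\,\mathbb E_Bh(A,B)\bar x(B)=A^\top\theta$ for some $\theta\in\mathbb R^k$. Write $\Gamma_d=\sqrt d\,AB^\top$. Multiplying by $A$ and using the density formula with (1), we get

$$AA^\top\theta=l^{-1/2}\,\mathbb E[F_{kl}(\Gamma_d)\Gamma_d\mathbf 1]=k^{-1/2}\beta_{kl}\mathbf 1+o(1).$$

Thus $A^\top\theta=\beta_{kl}\bar x(A)+A^\top o(1)$, uniformly over the sample. The errors form a matrix of norm $o(1)\|\mathbf A\|$, which proves the second part of (12). ∎

## Appendix B: Estimates for a Block

*Proof of Lemma 2.* Since $y$ is bounded, $y^\top Qy$ is $C$-Lipschitz. Part (a) follows from Proposition 1. Part (c) is Proposition 2 for the projections of the columns on $L$, with $t=\sqrt d$.

For the other two parts we use the standard decoupling argument [16]. Let $I_T$ be the coordinate projection on a uniformly random subset $T$ of the indices. A matrix $\Delta$ with zero diagonal equals $4\,\mathbb E_T[I_T\Delta I_{T^c}]$, so $\|\Delta\|\le4\max_T\|\Delta_{T,T^c}\|$.

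For (b), the diagonal is controlled by (a), and $\|U\|\le C$ w.h.p. Fix $T$ and condition on columns $U_T$ with $\|U_T\|\le C$. Then $U_T^\top QU_{T^c}$ has at most $m$ rows and at most $m$ independent concentrated columns. By Proposition 2 with $t=2m$, its norm is at most $C\sqrt\varepsilon$, except with probability $2e^{-2m}$. A union bound over the $2^m$ subsets finishes the proof.

For (d), condition on the sets indexed by $T$, whose stacked points have norm at most $C$. The columns of $Y_{T,T^c}$ are then independent and concentrated, and they are identically distributed within each size class. The same argument applies to each class. ∎

## Appendix C: Variance of the Gaussian Assignment

*Proof of Proposition 3.* Since $v_k>0$ for $k\ge2$, it suffices to estimate the variance of $Z=Z_{kk}$ for large $k$. The derivative $\partial_{ij}Z$ is the indicator that $(i,j)$ is matched, an event of probability $1/k$. Talagrand's Gaussian inequality [18, Ch. 5] gives

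$$\operatorname{Var}Z\le C\sum_{i,j}\frac{\|\partial_{ij}Z\|_2^2}{1+\log(\|\partial_{ij}Z\|_2/\|\partial_{ij}Z\|_1)}\le\frac{Ck}{\log k}.$$

For the lower bound, let $b_j$ be the expected maximum of $j$ standard normal variables. The classical expansion

$$b_j=\sqrt{2\log j}-\frac{\log\log j}{2\sqrt{2\log j}}+O\left(1/\sqrt{\log j}\right)$$

gives $b_k-b_j\le C(1+\log(k/j))/\sqrt{\log k}$ for $\sqrt k\le j\le k$. For smaller $j$, the same bound follows from $b_k\le\sqrt{2\log k}$. Matching the rows greedily yields

$$\mathbb EZ\ge\sum_{j\le k}b_j\ge k\left(b_k-C_1/\sqrt{\log k}\right).$$

Put $b=b_k-(C_1+1)/\sqrt{\log k}$. A standard normal variable exceeds $b$ with probability $O(1/k)$. Let $\varphi(t)=(t-b)_+$ and

$$V=\sum_{i,j}\left(\Gamma_{ij}\varphi(\Gamma_{ij})-\varphi'(\Gamma_{ij})\right).$$

Integration by parts gives $\mathbb EV=0$ and $\mathbb EV^2=k^2\,\mathbb E(\varphi^2+\varphi'^2)=O(k)$. It also gives

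$$\mathbb E[ZV]=\mathbb E\sum_{(i,j)\text{ matched}}\varphi(\Gamma_{ij})\ge\mathbb EZ-kb\ge\frac{k}{\sqrt{\log k}}.$$

By the Cauchy–Schwarz inequality, $\operatorname{Var}Z\ge ck/\log k$. ∎
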